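# Updating the Repeated Median Line in Sublinear Expected Time and Subquadratic Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bernholt and Fried showed that the repeated median line of a moving window of $n$ points can be updated in $O(n)$ time with $O(n^2)$ space. We improve both bounds. Our randomised algorithm maintains the exact estimate in $O(n(\log\log n)^2/\log n)$ time per update, in expectation and with high probability, using $O(n^{4/3+\varepsilon})$ space for any fixed $\varepsilon>0$. A deterministic variant takes $O(n)$ worst-case time in the same space. Both allow arbitrary insertions and deletions in a set of at most $n$ real points with distinct $x$-coordinates. They run on a real RAM with table lookup on words of $O(\log n)$ bits.

**Keywords:** Robust regression, repeated median, robust filtering, dynamic data structures, computational geometry

## 1 Introduction

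When measurements are analysed as they arrive, nobody can remove the faulty ones by hand, so a line fitted to them has to tolerate gross errors. Siegel's repeated median [16] meets this demand. It stays bounded even if almost half of the observations are replaced by arbitrary values.

**Definition 1.1 (Repeated Median)** *Let $S$ be a set of at least three points $p=(x_p,y_p)$ with distinct $x$-coordinates, and write $a(p,q)=(y_p-y_q)/(x_p-x_q)$. The repeated median line of $S$ has slope and intercept*

$$\beta_{RM}=\operatorname*{med}_{q\in S}\ \operatorname*{med}_{p\in S\setminus\{q\}}a(p,q),\qquad \mu_{RM}=\operatorname*{med}_{q\in S}\,(y_q-\beta_{RM}\,x_q).$$

As in [4], the median of $m$ numbers is the one of rank $\lfloor m/2\rfloor$. The proofs apply equally to the lower and the upper median.

For a fixed set of $n$ points, the line can be found deterministically in $O(n\log^2 n)$ time by the method of Stein and Werman [17], and in $O(n\log n)$ expected time by that of Matoušek, Mount and Netanyahu [13].

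In signal extraction the line is fitted to a window moving along a time series, so successive data sets are almost equal. Bernholt and Fried [4] exploited this to obtain an update in $O(n)$ time. They store the whole dual arrangement in $O(n^2)$ space, and they insert and delete points at the two ends of the window. Fried, Bernholt and Gather [11] later described an update that needs only linear space. To our knowledge, no update time $o(n)$ has been proved for arbitrary data, and no update time $O(n)$ with subquadratic space.

One update can change $\Omega(n)$ of the inner medians, so linear time is best possible if they are all kept explicitly, as in [4]. In this paper we avoid keeping them. This saves a factor of almost $\log n$ in time and almost $n^{2/3}$ in space, and it allows updates in any order. Section 2 outlines the algorithm and states the result. Section 3 describes the data structure. Its last level needs a separate construction, which is given in Section 4.

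## 2 The Algorithm

We work on a real RAM. Arithmetic and comparisons on reals take constant time, as do the usual operations on integers of $O(\log n)$ bits, including their use as addresses. Reals are never rounded to integers. The bound $n$ on the size of the current set $S$ is known in advance. An *update* inserts or deletes one point, so a step of a moving window is two updates. Collinear points and equal slopes are allowed.

For a finite set $B$, a point $q$ and a number $u$, let

$$c_B(q,u)=\#\{p\in B:\ x_p\ne x_q,\ a(p,q)\le u\},\qquad \rho(B)=\lfloor(|B|-1)/2\rfloor .$$

We say that $q\in S$ *votes for* $u$ if $c_S(q,u)\ge\rho(S)$, that is, if its inner median is at most $u$. If $N(u)$ denotes the number of votes for $u$, then

$$\beta_{RM}=\min\{u:\ N(u)\ge\lfloor |S|/2\rfloor\}.\tag{1}$$

Parametric search reduces (1) to polylogarithmically many evaluations of $N$. Our task is therefore to count votes without looking at most of the points.

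We map a point $p$ to the dual line $u\mapsto y_p-ux_p$. The lines of $p$ and $q$ cross at the abscissa $a(p,q)$, and an interval of slopes becomes a vertical slab. As observed in [4], an update moves each inner median only to a neighbouring crossing. Hence only $O(K)$ of the present crossings on each line matter during the next $K$ updates.

For a polylogarithmic $K$, we condense these $O(nK)$ crossings into a small table that accounts for almost all votes. Listing the crossings one by one would again cost linear time per update. Instead, we form groups of about $\log n/\log\log n$ lines and process all crossings of a group with another line at once. The votes that the table misses are obtained from a hierarchy of structures built for larger values of $K$. This leads to our main result.

**Theorem 2.1** *Fix $\varepsilon>0$. Let $S$ be an initially empty set that undergoes arbitrary insertions and deletions and always consists of at most $n$ points with distinct $x$-coordinates. In the above model, the exact repeated median line can be reported after every update with $|S|\ge3$, using $O(n^{4/3+\varepsilon})$ space and either*

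*(a) $O(n(\log\log n)^2/\log n)$ time per update, by a randomised algorithm whose output is always correct, where the bound holds for each update in expectation and with probability at least $1-n^{-3}$; or*

*(b) $O(n)$ worst-case time per update, by a deterministic algorithm.*

## 3 The Slab Hierarchy

We may assume that $\varepsilon\le 1/10$ and that $n$ is large. The structure has levels $0,1,\dots,J$. For $j\ge1$ we set

$$W_1=\lceil n^{1/3+\varepsilon/2}\rceil,\qquad W_{j+1}=\lceil W_j^{3/4}\rceil,\qquad K_j=\lceil W_j^{1.1}\rceil,$$

and we put $K_0=K_1$. Here $J$ is the first index with $W_J\le\log^C n$, for a constant $C$. Thus $J=O(\log\log n)$ and $W_J>\log^{3C/4}n$.

The notation $\tilde O$ hides a factor $O(\log^c n)$ whose exponent $c$ is absolute and does not depend on $C$. We choose $C\ge2$ so large that every bound below of the form $\tilde O(n/W_J^{0.1})$ satisfies

$$\tilde O(n/W_J^{0.1})=O(n/\log n).\tag{2}$$

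The levels are rebuilt in the background, in the standard way [15]. After every $K_j$ updates, level $j$ takes a *snapshot* $P$ of $S$. The structure for $P$ is built in equal portions during the next $K_j$ updates and is used during the $K_j$ updates after that. The construction begins by computing $P$ from the previous snapshot and a log of the updates. Initially all snapshots are empty.

For the snapshot in use at level $j$, let $I=S\setminus P$ and $D=P\setminus S$. Then

$$c_S=c_P+c_I-c_D,\qquad |I|+|D|\le2K_j,\qquad|\rho(S)-\rho(P)|\le2K_j.\tag{3}$$

### 3.1 Counting and searching

This subsection recalls two known tools in the form we need. A *cell* is a relatively open convex set, possibly of lower dimension, bounded by $O(1)$ lines. A line *crosses* a cell if it meets the cell without containing it. So an affine function has constant sign on every cell that its zero line does not cross. We use the following deterministic constructions.

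* **Simplicial partitions** [12]. For $m$ points and an integer $g$ with $\sqrt m\le g<m$, one can find in $O(m\log(2m/g))$ time a partition into parts of between $g$ and $2g$ points, and a cell containing each part, such that every line crosses $O(\sqrt{m/g})$ of the cells.
* **Cuttings** [7]. For $m$ lines and a constant $h$, one can divide the plane in $O(m)$ time into $O(h^2)$ cells, each crossed by at most $m/h$ of the lines.

An algorithm with a real parameter $u$ *works in $R$ rounds* if it accesses $u$ only through $R$ batches of comparisons with other numbers. The numbers in a batch may depend on the outcomes of earlier batches. Independent computations can share their rounds.

The first tool is the usual trade-off for halfplane counting [8, 12]. Put $\eta=\varepsilon/4$ and let $b\ge1$. Given $m$ points, apply simplicial partitions with a large constant number of parts recursively, until $O(b)$ points remain. A query line visits $O(1+(m/b)^{1/2+\eta})$ nodes of this tree.

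In each leaf, apply cuttings with a large constant $h$ recursively to the dual lines. For a leaf with $b'$ points this takes $O(b'^{\,2+\eta})$ time and gives a tree of logarithmic depth, in which a query follows one path. Counts stored at the nodes yield the numbers of points above, on and below the query line. Every step of a query is decided by the signs of $O(1)$ affine functions of the slope and intercept of that line.

To compute $c_B(q,u)$, take the line of slope $u$ through $q$. Its intercept is affine in $u$. We count the points right of $q$ that are on or below it, and the points left of $q$ that are on or above it. A balanced tree on the $x$-coordinates reduces this to $O(\log n)$ independent halfplane queries. We obtain:

**Lemma 3.1** *A set $B$ of $m\le n$ points can be preprocessed in $\tilde O(mb^{1+\eta})$ time so that $c_B(q,u)$ is computed in $\tilde O(1+(m/b)^{1/2+\eta})$ time and $O(\log n)$ rounds. The same bounds hold for $\#\{p\in B:y_p-ux_p\le z\}$, with $u$ fixed and $z$ as the parameter.*

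The second tool is Megiddo's parametric search [14]. Let $F$ be a nondecreasing function that can be evaluated in time $\tau\ge2$ and $R$ rounds, and suppose that $u^*=\min\{u:F(u)\ge t\}$ exists. We simulate the evaluation at a point just left of $u^*$. A number $z$ is smaller than $u^*$ exactly if $F(z)<t$. So each batch is resolved by sorting it and doing a binary search with $O(\log\tau)$ evaluations of $F$.

At the end, $u^*$ is the smallest compared number $z$ with $F(z)\ge t$. Indeed, if $u^*$ were not among the compared numbers, the evaluation at $u^*$ would be identical to the simulated one and would return a value below $t$. This gives:

**Lemma 3.2** *The number $u^*$ can be found in $O(R\tau\log\tau)$ time.*

### 3.2 Building a level

Level $0$ is the structure of Lemma 3.1 for its snapshot, with $b=n^{1/3}$. It is built in $\tilde O(n^{4/3+\varepsilon/12})$ time and answers a query in $\tilde O(n^{1/3+\varepsilon/6})$ time.

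Now fix a level $j\ge1$ with snapshot $P$, and write $W=W_j$ and $K=K_j$. Put

$$\rho^-=\rho(P)-4K,\qquad\rho^+=\rho(P)+4K.$$

By (3), a point $q\in S\cap P$ votes for $u$ if $c_P(q,u)\ge\rho^+$, and it does not if $c_P(q,u)<\rho^-$.

**Walls.** As in the static algorithms [13, 17], we count crossings through inversions. Order the dual lines by height just right of $u$. For $x_p<x_q$, the line of $q$ is below that of $p$ exactly if $a(p,q)\le u$. Hence $c_P(q,u)$ is the number of points whose place relative to $q$ differs between this order and the $x$-order. A sorting network [3] finds the order in $O(\log^2n)$ rounds, and merge sort then gives all these counts. The total time is $\tilde O(n)$. The order just left of $u$ similarly gives the numbers of slopes strictly below $u$.

Let $\theta\in\{\rho^-,\rho^+\}$ with $1\le\theta<|P|$, and consider the $\theta$-th smallest slope at each point of $P$. Any order statistic of these $|P|$ numbers can be found in $\tilde O(n)$ time by applying Lemma 3.2 to $F(u)=\#\{q:c_P(q,u)\ge\theta\}$. We compute those whose ranks are multiples of $\lceil n/W\rceil$ and call them *walls*.

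There are at most $2W$ walls. They divide the real line into *slabs* $\sigma=[w,w')$, where the first slab starts at $-\infty$ and the last ends at $+\infty$. We set $c_B(q,-\infty)=0$.

**Kinds of points.** For each slab $\sigma=[w,w')$ and each $q\in P$, we store $c^{\rm L}(q)=c_P(q,w)$ and the number $c^{\rm R}(q)$ of slopes at $q$ that are strictly below $w'$. Then $c^{\rm L}(q)\le c_P(q,u)\le c^{\rm R}(q)$ for all $u\in\sigma$. In this slab, $q$ is called

* *low* if $c^{\rm R}(q)<\rho^-$,
* *high* if $c^{\rm L}(q)\ge\rho^+$,
* *inner* if $\rho^-\le c^{\rm L}(q)\le c^{\rm R}(q)<\rho^+$,
* *critical* otherwise.

A critical point satisfies $c^{\rm L}(q)<\theta\le c^{\rm R}(q)$ for some $\theta\in\{\rho^-,\rho^+\}$, so its $\theta$-th slope lies in the interior of $\sigma$. By the choice of the walls, a slab has at most $2\lceil n/W\rceil$ critical points. We store them in a list.

An *event* is an ordered pair $(q,p)$ of points of $P$ such that $a(p,q)$ lies in the interior of a slab in which $q$ is inner. We call $q$ its *owner*. An inner point owns $\kappa(q)=c^{\rm R}(q)-c^{\rm L}(q)<8K$ events in the slab. Over all slabs, the events of $q$ occupy distinct ranks between $\rho^-$ and $\rho^+$ among the slopes at $q$. So there are at most $8Kn$ events in total.

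**Classes.** Fix a slab. Let $\lambda(p)$ and $\pi(p)$ be the ranks of the line of $p$ just right of $w$ and just left of $w'$. Two lines cross in the interior of the slab exactly if $\lambda$ and $\pi$ order them differently. In particular, $|\lambda(q)-\pi(q)|\le\kappa(q)$ for inner $q$.

For every $t\in\{1,2,4,\dots\}$ and every integer $i\ge0$, we form the *class* of inner points with

$$t/2<\kappa(q)\le t\qquad\text{and}\qquad\lambda(q)\in(it,(i+1)t].$$

Its members satisfy $\pi(q)\in((i-1)t,(i+2)t]$. For a nonempty class we pick a member $q_0$. The *conflict set* $B$ of the class consists of all $p\in P$ such that

* $\lambda(p)\in(it,(i+1)t]$, or
* $\pi(p)\in((i-1)t,(i+2)t]$, or
* the line of $p$ crosses that of $q_0$ in the interior of the slab.

Then $|B|\le5t=O(K)$. A point that meets neither of the first two conditions has the same place relative to all members in both orders, so its line crosses all of theirs or none. Therefore $B$ contains every point whose line crosses that of any member in the interior of the slab. For all members $q$ and all $u\in\sigma$ it follows that

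$$c_P(q,u)=c^{\rm L}(q)+c_B(q,u)-c_B(q,w).\tag{4}$$

An inner point with $\kappa(q)=0$ needs no class, since its count is constant on $\sigma$.

We find $B$ in $\tilde O(t)$ time with a range tree on the pairs $(\lambda(p),\pi(p))$, and we preprocess it by Lemma 3.1 with $b=1$. Only values $t<2n$ occur, each with at most $n/t+1$ classes. So the sum of $t$ over the nonempty classes of a slab is $O(n\log n)$. We have proved:

**Lemma 3.3** *Level $j\ge1$ can be built in $\tilde O(nW_j)$ time and space. Every slab has $O(n/W_j)$ critical points. If $q$ is inner in the slab containing $u$, then $c_P(q,u)$ can be computed in $\tilde O(K_j^{0.6})$ time and $O(\log n)$ rounds.*

### 3.3 Finding single votes

After every update we build the structures of Lemma 3.1 with $b=1$ anew for the sets $I$ and $D$ of all levels. This takes $\tilde O(K_1)=O(\sqrt n)$ time.

Given $u$, we first compare it with the walls of all levels, in one round. Level $j\ge1$ *settles* a point $q\in S$ if $q$ belongs to its snapshot and is not critical in its slab containing $u$. This can be looked up in $O(\log n)$ time. The vote of such a point is known if it is low or high. If it is inner, the vote follows from (3) and (4) in time $\tilde O(K_j^{0.6})=\tilde O(W_j^{0.66})$. Level $0$ settles every point in time $\tilde O(n^{1/3+\varepsilon/6})$, by (3) and because $K_0^{0.6}=O(n^{1/3})$.

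For each point that level $J$ does not settle, we try the levels $J-1,\dots,0$ in this order and use the first that does. Level $j\ge1$ leaves $O(n/W_j+K_j)$ points unsettled, which is $O(n/W_j)$ since $K_jW_j=O(n^{0.81})$. Only these points can reach level $j-1$. As $W_{j-1}\le W_j^{4/3}$, the total time is

$$\tilde O\Big(\frac n{W_1}\,n^{1/3+\varepsilon/6}+\sum_{j=2}^J\frac n{W_j}\,W_j^{0.88}\Big)=\tilde O\big(n^{1-\varepsilon/3}+n/W_J^{0.12}\big).$$

The counting queries are independent and share their rounds. This yields:

**Corollary 3.4** *For every $u$, the votes of all points of $S$ that level $J$ does not settle can be found in $\tilde O(n/W_J^{0.1})$ time and $O(\log n)$ rounds.*

### 3.4 Updating the estimate

From now on $P$, $I$, $D$, $W$, $K$, slabs and events refer to level $J$. Both $W$ and $K$ are polylogarithmic in $n$. We equip this level with a *summary*, which has four parts.

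1. **Colours.** We take a simplicial partition of $P$ with $g=\lceil n/K^8\rceil$, or a single part if $|P|\le g$, and call its parts *colours*. There are at most $K^8$ colours, each with $O(n/K^8)$ points, and a line crosses the cells of $O(K^4)$ of them.
2. **Fine walls.** These are $O(K^5)$ numbers, including all walls. They divide the real line into *fine slabs* $\varphi=[v,v')$. They are *good* if the interior of every fine slab contains the slopes of only $O(n/K^3)$ events.
3. **A table.** For a fine slab $\varphi=[v,v')$ within the slab $\sigma$, a colour $\gamma$ and an integer $\theta\in[\rho^-,\rho^+]$, the entry $T[\varphi,\gamma,\theta]$ counts the points $q$ of colour $\gamma$ that are not critical in $\sigma$ and satisfy $c_P(q,v)\ge\theta$.
4. **An index.** It lists the owners of the $e$ events in the interior of a given fine slab in $\tilde O(n/K^2+e)$ time.

The following lemma is proved in Section 4.

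**Lemma 3.5** *A summary can be built in $O(nK(\log\log n)^2/\log n)$ time by a randomised algorithm, such that its fine walls are good with probability at least $1-n^{-3}$. A summary with good fine walls can be built deterministically in $O(nK)$ time.*

Suppose that the fine walls are good. To evaluate $N(u)$, we find the slab $\sigma$ and the fine slab $\varphi=[v,v')$ containing $u$. Through every point of $I\cup D$ we draw a vertical line and a line of slope $u$. A colour is *clean* if none of these at most $4K$ lines crosses its cell. The other colours contain $O(K\cdot K^4\cdot n/K^8)=O(n/K^3)$ points altogether.

The contribution of a point $z\in I\cup D$ to $c_I(q,u)$ or $c_D(q,u)$ is determined by the signs of $x_q-x_z$ and $y_q-y_z-u(x_q-x_z)$. Both signs are constant on the cell of a clean colour $\gamma$. Hence

$$\theta_\gamma=\rho(S)-c_I(q,u)+c_D(q,u)$$

is the same for all $q$ of that colour. By (3), $\theta_\gamma\in[\rho^-,\rho^+]$, and a point $q\in S$ of colour $\gamma$ votes for $u$ exactly if $c_P(q,u)\ge\theta_\gamma$. The clean colours and their thresholds are found in $K^{O(1)}$ time and $O(1)$ rounds.

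Among the points of $P$ that are not critical in $\sigma$, call a point *exceptional* if its colour is not clean, or it lies in $D$, or it owns an event in the interior of $\varphi$. There are $O(n/K^3)$ exceptional points, and we can list them in $\tilde O(n/K^2)$ time. Every other noncritical point $q$, of colour $\gamma$ say, satisfies

$$c_P(q,u)\ge\theta_\gamma\iff c_P(q,v)\ge\theta_\gamma .$$

Indeed, both sides are false if $q$ is low, both are true if $q$ is high, and the two counts are equal if $q$ is inner. We can therefore compute $N(u)$ as follows.

1. Add up $T[\varphi,\gamma,\theta_\gamma]$ over the clean colours $\gamma$.
2. Subtract one for each exceptional point $q$ of a clean colour $\gamma$ with $c_P(q,v)\ge\theta_\gamma$.
3. Add the votes of the exceptional points that belong to $S$.
4. Add the votes of the points of $S$ that level $J$ does not settle.

Steps 2 and 3 take $\tilde O(K^{0.6})$ time per point, since exceptional points are not critical. Step 4 is Corollary 3.4. So $N(u)$ is evaluated in $\tilde O(n/W^{0.1})$ time and $O(\log n)$ rounds. By (1) and Lemma 3.2, we obtain $\beta_{RM}$ in $\tilde O(n/W^{0.1})$ time.

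For the intercept, we apply Lemma 3.2 to $F(z)=\#\{p\in S:y_p-\beta_{RM}x_p\le z\}$. This function is evaluated with the three counting structures of level $0$, so $\mu_{RM}$ costs $\tilde O(n^{1/3+\varepsilon/6})$ time. With (2), we conclude:

**Corollary 3.6** *If the fine walls are good, the repeated median line is obtained from the hierarchy in $O(n/\log n)$ time.*

**Proof of Theorem 2.1.** Apart from the summary, the rebuilding work in one update is

$$\tilde O\Big(K_1+\frac{n^{4/3+\varepsilon/12}}{K_0}+\sum_{j=1}^J\frac{nW_j}{K_j}\Big)=\tilde O(n/W_J^{0.1})=O(n/\log n).$$

The construction of the summary is spread over $K$ updates. By Lemma 3.5, each of them is charged $O(n(\log\log n)^2/\log n)$ time in the randomised case and $O(n)$ time in the deterministic case. Corollary 3.6 covers the computation of the estimate.

Whether the fine walls are good depends only on the snapshot and on random bits drawn after it was taken. If they are not good, the estimate is still correct and is found in $\tilde O(nK)$ time. This happens with probability at most $n^{-3}$, so the bound in (a) also holds in expectation.

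At most two versions of each level exist at any time. The space is thus $\tilde O(n^{4/3+\varepsilon/12}+nW_1+nK_J)=O(n^{4/3+\varepsilon})$. □

## 4 The Last Level

It remains to prove Lemma 3.5. The colours take $\tilde O(n)$ time. By (2), any cost of the form $\tilde O(nW)$ is $O(nK/\log n)$ and is therefore affordable. The difficulty is that the randomised construction cannot spend constant time on each event.

Let $s=\lfloor c_0\log n/\log\log n\rfloor$, where the constant $c_0>0$ is sufficiently small in terms of $C$. We split every class into ordered *groups* of $s$ points. The last group of a class is padded with copies of a member. There are $O(nW)$ groups.

A *task* is a pair $(A,p)$ of a group $A$ and a point $p$ in the conflict set of its class. A class with parameter $t$ and $m$ members gives at most $5t(m/s+1)$ tasks, and its members own more than $mt/2$ events in the slab. Summing over all classes, the number of tasks is

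$$O(nK/s)+\tilde O(nW).\tag{5}$$

Numbers $v_1<\dots<v_r$ divide the real line into $r$ points and $r+1$ open intervals. The *position* of a slope is the index, from left to right, of the piece containing it. To *solve* a task $(A,p)$ is to produce one word that holds the positions of the $s$ slopes $a(p,q)$, $q\in A$, in fields of a prescribed width $O(\log\log n)$. The symbol $\bot$ is used if $p=q$.

The next lemma is a geometric form of Fredman's trick [10]. The idea of deriving a point location structure from the combinatorial type of a small group appears in work of Chan [6] and of Aronov et al. [2] on 3SUM-hard problems. Here all groups are compared with the same few slopes, so a type is cheap to determine and few types occur.

**Lemma 4.1** *Let $v_1<\dots<v_r$ be given, with $2\le r=O(K^5)$. All tasks of any collection of groups can be solved deterministically in time $O(\sqrt n)$, plus $\tilde O(1)$ per group, plus $O(\log\log n)$ per task.*

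**Proof.** We work in the primal plane. Let $\ell(q,v)$ be the line through $q$ with slope $v$. For $v\ne v'$, the lines $\ell(q,v)$ and $\ell(q',v')$ meet at the abscissa

$$X(q,v;q',v')=\frac{(y_{q'}-v'x_{q'})-(y_q-vx_q)}{v-v'}.$$

For fixed slopes this is linear in the coordinates of $q$ and $q'$. Note that $X(q,v;q,v')=x_q$. Let $H$ consist of all linear forms

$$X(q,v;q',v')-X(q'',v'';q''',v''')\qquad\text{and}\qquad(y_q-vx_q)-(y_{q'}-vx_{q'})$$

in $(q,q',q'',q''')\in\mathbb R^8$, with slopes taken from $v_1,\dots,v_r$. Then $|H|=O(r^4)$, and $H$ does not depend on the group.

In fixed dimension, a set of hyperplanes can be preprocessed in polynomial time for point location in logarithmic time [9]. So after $r^{O(1)}$ preprocessing, we can obtain an identifier of the sign vector of $H$ at any quadruple in $O(\log r)$ time. Zero counts as a sign.

The *type* of a group $A=(q_1,\dots,q_s)$ is the list of these identifiers for its $s^4$ ordered quadruples, with repetitions allowed. It is computed, and looked up in a balanced search tree, in $\tilde O(1)$ time. A type corresponds to a sign vector of $O(s^4r^4)$ linear forms on $\mathbb R^{2s}$. Since $M$ linear forms on $\mathbb R^d$ have at most $(2M+1)^d$ sign vectors, the number of types is $(sr)^{O(s)}$. This is at most $n^{1/3}$ if $c_0$ is small.

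When a type first occurs, we build a search structure for the $sr$ lines $\ell(q_i,v_k)$ of the group at hand. We sort the distinct abscissas of their intersections. These divide the plane into vertical lines and open strips. For each such piece, we sort the $sr$ lines from bottom to top, merging those that coincide there.

The piece containing a point $p$, together with the place of $p$ on or between the sorted lines, determines the signs of all numbers $x_p-x_{q_i}$ and $y_p-y_{q_i}-v_k(x_p-x_{q_i})$. It therefore determines the solution of $(A,p)$, and we store this word. Lines and abscissas are recorded by their indices only. The construction takes $(sr)^{O(1)}$ time per type and $O(\sqrt n)$ time in total.

This structure is valid for every group of the same type. The order of the abscissas, including ties and including the numbers $x_{q_i}$, is given by the forms of the first kind. The order of two lines of different slopes within a piece depends only on whether the piece is left of, at or right of their intersection. The order of two lines of equal slope is given by a form of the second kind.

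A task $(A,p)$ is now solved by two binary searches in the structure for the type of $A$. Each abscissa or line that a search inspects is computed from the actual coordinates of $A$ in constant time. The cost is $O(\log(sr))=O(\log\log n)$. □

We always include $0$ and $1$ among the fine walls, so that $r\ge2$.

**Lemma 4.2** *Fine walls that are good with probability at least $1-n^{-3}$ can be chosen in $\tilde O(nW)$ time. Good fine walls can be chosen deterministically in $O(nK)$ time.*

**Proof.** Put $h=\lceil n/K^3\rceil$. We may assume that there is at least one event.

For the first claim, we number the events using prefix sums of the values $\kappa(q)$ over all slabs and inner points. The event with a given number is found by a binary search and a scan of one conflict set. With $O(\log n)$ random bits we can draw an event so that each has probability at least $1/(16Kn)$. We draw $\lceil100K^4\ln n\rceil=O(K^5)$ events independently and add their slopes to the walls.

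Consider the events in the order of their slopes. A fixed run of $h$ consecutive events is missed with probability at most $\exp(-100\ln n/16)\le n^{-6}$, and there are at most $8Kn$ runs. If no run is missed, the interior of every fine slab contains fewer than $h$ events.

For the second claim, note that a group owns at most $8Ks\le h/2$ events in its slab. So we can divide the groups into $O(K^4)$ chunks with at most $h$ events each. We start with the walls and the numbers $0$ and $1$, and we process the chunks in turn. For each open interval between the current fine walls, we keep a bucket with the slopes of the processed events that lie in it. Between chunks, every bucket has at most $2h$ entries.

To process a chunk, we solve its tasks by Lemma 4.1 for the current fine walls. We read the resulting words field by field, skipping padding and pairs that are not events of the group's slab. The slope of each event is appended to its bucket in constant time, unless it equals a fine wall. A bucket now has at most $3h$ entries. If it has more than $2h$, we find its lower median in $O(h)$ time [5] and make that a fine wall. The two new buckets have at most $3h/2$ entries each.

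More than $h/2$ entries are appended to a bucket between its creation and its split. Hence there are $O(Kn/h)=O(K^4)$ splits, of total cost $O(nK)$. By (5), solving and reading all tasks takes $O(nK)+\tilde O(nW)+O(K^4\sqrt n)=O(nK)$ time. At the end, the interior of every fine slab contains at most $2h$ events. □

**Lemma 4.3** *Given the fine walls, the table and the index can be built deterministically in $O(nK(\log\log n)^2/\log n)$ time.*

**Proof.** We solve all tasks by Lemma 4.1. We collect the groups of each slab into *bundles* of $K^2$ groups, the last possibly smaller. A slab has at most $n/K^2+1$ bundles. Within a bundle the points get local numbers, and one number is reserved for padding.

The word of a task $(A,p)$ is extended to $s$ *records*, one for each $q\in A$:

$$\big(\text{local number of }q,\ \ \text{colour of }q,\ \ c^{\rm L}(q)-\rho^-,\ \ \text{position of }a(p,q)\big).$$

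The first three entries do not depend on $p$. They are prepared once per group and inserted by one addition. A record has $O(\log\log n)$ bits, so for small $c_0$ a word of $s$ records has at most $\frac14\log_2n$ bits.

We use the packed merge sort of Albers and Hagerup [1]. A lookup table with $O(\sqrt n)$ entries sorts the records of any two words by a given key. With it, two sorted sequences of packed records are merged in constant time per word. A bundle has $O(K^3)$ words, so sorting it takes $O(\log\log n)$ time per word. All lookup tables in this proof can be built in $o(n)$ time. Each bundle is processed in four steps.

1. We sort the records by local number and then by position.
2. We scan them. If a record is padding, or its position is not in the interior of the bundle's slab, we replace the position by $\bot$. To the third entry of the $i$-th remaining record of $q$ we add $i$, and we say that this record has *rank* $c^{\rm L}(q)+i$. The state of the scan consists of a local number, a counter and the positions of the two ends of the slab. It has $O(\log\log n)$ bits, so one table lookup processes a whole word.
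3. For each resulting word, we increment a counter addressed by that word. These $O(n^{1/4})$ counters are shared by all bundles.
4. We sort the records by position and keep the result.

After step 2, the records whose position is not $\bot$ correspond exactly to the events. Since positions are monotone in the slope, the record of $q$ with rank $\theta$ carries the position of the $\theta$-th smallest slope at $q$.

When all bundles are done, we unpack each distinct word once. Together with the counters, this gives the number of records with any given colour, rank and position. Let $\varphi=[v,v')$ lie in the slab $\sigma=[w,w')$. Then $T[\varphi,\gamma,\theta]$ is the sum of

* the number of points of colour $\gamma$ that are not critical in $\sigma$ and have $c^{\rm L}(q)\ge\theta$, and
* the number of records with colour $\gamma$, rank $\theta$ and a position within $(w,v]$.

To see this, note that low points contribute to neither term and high points only to the first. An inner point with $c^{\rm L}(q)\ge\theta$ has no record of rank $\theta$ in $\sigma$. An inner point with $c^{\rm L}(q)<\theta$ satisfies $c_P(q,v)\ge\theta$ exactly if its $\theta$-th slope lies in $(w,v]$.

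The first terms are tabulated in $O(nW)+K^{O(1)}$ time, and the second terms in $K^{O(1)}$ time. The sequences kept in step 4 form the index: a binary search in each bundle of $\sigma$ finds the records in the interior of $\varphi$, and their local numbers identify the owners.

Apart from terms bounded by $\tilde O(nW)$, we have spent $O(\log\log n)$ time per task. By (5) and (2), the total is $O(nK\log\log n/s)=O(nK(\log\log n)^2/\log n)$. □

Lemmas 4.2 and 4.3 together prove Lemma 3.5.

## 5 Conclusions

On a real RAM with table lookup, the exact repeated median line can be updated in sublinear expected time and $O(n^{4/3+\varepsilon})$ space. The only assumption on the data is that the $x$-coordinates are distinct. The result is asymptotic. The constants are large and the algorithm has not been implemented, so we make no claim that it outperforms the method of [4] for the window widths used in practice.

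Randomness enters only in the choice of the fine walls, and a deterministic choice in $o(nK)$ time would give a deterministic sublinear update. We also leave open whether sublinear time is possible with nearly linear space, and whether an update can be done in $O(n^{1-\delta})$ time for some $\delta>0$.
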